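# On the value of an additional row in the multi-row facility layout problem

Claude

*Autonomous unpublished manuscript*

In the Multi-Row Facility Layout Problem, departments of given lengths are placed in $m$ rows so as to minimize a weighted sum of horizontal distances. Let $v_m^*$ be the optimal value. Dahlbeck, Fischer and Hungerländer proved that $v_m^*\le v_1^*/m$ if all lengths are equal. In that case the $k$-th row saves at most $v_1^*/(k-1)$. We show that there is no such decay for arbitrary lengths and weights: for every $k\ge2$ there is an instance in which the $k$-th row alone saves at least $v_1^*/10$. On the other hand, it never saves more than $(\frac23+\frac5{3k})v_1^*$. We also show that the savings of rows $2,\dots,M$ can be any prescribed positive numbers. Both constructions use very large instances with widely differing lengths and weights. Finally, for $1\le m<M$ we consider inequalities $v_m^*\le\alpha v_1^*+\beta v_M^*$ that hold for all instances of any size. We prove that the infimum of the possible coefficients $\alpha$ is $(M-m)/(M-1)$.

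**Key words.** Facilities planning and design; Row Layout Problem; Worst-case analysis

## 1 Introduction

An instance of the Multi-Row Facility Layout Problem (MRFLP) consists of departments $[n]=\{1,\dots,n\}$ with lengths $\ell_i>0$ and symmetric weights $w_{ij}\ge0$. An $m$-row layout gives each department a row $r_i\in[m]$ and a center $p_i\in\mathbb R$. The optimal value is

$$
v_m^*=\min\Big\{\sum_{i<j}w_{ij}|p_i-p_j| \;:\; |p_i-p_j|\ge\tfrac{\ell_i+\ell_j}{2}\text{ whenever } i\ne j,\ r_i=r_j\Big\}.
$$

Department $i$ *covers* the open interval $I_i=(p_i-\ell_i/2,\,p_i+\ell_i/2)$. No point is covered by more than $m$ departments. The pairs of positive weight are the edges of the *transport graph*.

The single-row problem goes back to Simmons [11]; see [10] for a recent heuristic. The double-row problem was studied by Chung and Tanchoco [3]. For several rows there are exact methods [1, 8] and combinatorial lower bounds [4], and [2] surveys the area.

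The closest earlier work is that of Dahlbeck, Fischer and Hungerländer [5], who compare the optimal values for different numbers of rows. In the equidistant case, where all lengths are equal, they prove

$$
v_m^*\le v_1^*/m. \tag{1}
$$

For arbitrary lengths they prove

$$
(n-1)v_2^*\le(n-2)v_1^*, \tag{2}
$$

and they use rapidly growing lengths to show that (2) is tight.

A planner who considers a further row is interested in its *saving*

$$
s_k:=v_{k-1}^*-v_k^*\ge0,\qquad k\ge2 .
$$

Both results of [5] can be read as laws of diminishing returns. Inequality (1) gives $s_k\le v_1^*/(k-1)$. Since $v_n^*=0$, inequality (2) says that $s_2$ is at least the average of $s_2,\dots,s_n$. The savings need not be monotone, as a small instance shows.

**Example 1.** Take five departments of length one that form a path with unit weights. Some row contains at least $\lceil 5/m\rceil$ of them, so every layout costs at least $\lceil5/m\rceil-1$. Filling columns in the order of the path attains this value. Hence $(v_1^*,\dots,v_5^*)=(4,2,1,1,0)$, and the savings are $2,1,0,1$.

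By (1), such irregularities are small for late rows of equidistant instances. We ask how much of this remains true for arbitrary lengths. The tightness of (2) does not answer the question, since it shows only that the second row may save little. We are not aware of earlier work on it.

### 1.1 Main contribution

Our main results are two constructions, in which the number of departments, the lengths and the weights are unrestricted.

- For every $k\ge2$ there is an instance with $s_k\ge v_1^*/10$ whose transport graph is a tree, see Theorem 11. So the bound $s_k\le v_1^*/(k-1)$ does not extend to arbitrary lengths with any coefficient that tends to zero.
- Any positive numbers are exactly the savings $s_2,\dots,s_M$ of some instance, see Theorem 13. So the only linear inequalities among finitely many savings that hold for all instances are those implied by non-negativity.

We also prove forms of (1) and (2) that are valid for all instances and do not involve $n$.

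- For $k\ge2$ we have $v_{k-1}^*\le3v_k^*+5v_1^*/k$, see Proposition 2.
- For $1\le m<M$ and $\varepsilon>0$ we have $v_m^*\le(\frac{M-m}{M-1}+\varepsilon)v_1^*+\beta(M,\varepsilon)v_M^*$, and the fraction cannot be lowered, see Theorem 3 and Example 4. For $n\ge3$, inequality (2) is the case $m=2$, $M=n$, $\varepsilon\to0$.

Throughout, $|X|$ is the measure of a set $X\subseteq\mathbb R$, and $\ell(D)$ is the total length of a set $D$ of departments.

## 2 Relations between optimal multi-row layouts

Section 2.1 compares consecutive numbers of rows. Section 2.2 removes the dependence on $n$ from (2).

### 2.1 Relation between layouts with $k-1$ and $k$ rows

We merge two rows by representing each of their departments by a random point. This is in the spirit of random $\alpha$-points in scheduling [9].

**Proposition 2.** *For every instance and every $k\ge2$,*

$$
v_{k-1}^*\le3v_k^*+\tfrac5k v_1^*,\qquad\text{and hence}\qquad s_k\le\big(\tfrac23+\tfrac5{3k}\big)v_1^* .
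$$

*Proof.* Take an optimal $k$-row layout with centers $q_i$. Choose two distinct rows uniformly at random, and let $X$ be the set of their departments. For $i\in X$ choose $y_i\in I_i$ uniformly and independently. For $i\notin X$ put $y_i=q_i$.

For each $i\in X$, insert a gap of width $\ell_i$ into the axis at $y_i$. Place the departments of $X$ in their gaps, all in one row. The other departments keep their rows, and their centers move with the axis. Their mutual distances do not decrease, so this is a feasible layout with $k-1$ rows.

Fix $i,j$ and condition on the two rows and on $y_i,y_j$. Every point is covered by at most two departments of $X$. So the other gaps between $y_i$ and $y_j$ have expected total width at most $2|y_i-y_j|$. The new distance of $i$ and $j$ therefore has conditional expectation at most

$$
3|y_i-y_j|+\sum_{h\in\{i,j\}\cap X}\ell_h/2 .
$$

A department $h$ lies in $X$ with probability $2/k$, and then $\mathbb E|y_h-q_h|=\ell_h/4$. Hence the expected distance is at most $3|q_i-q_j|+\frac5k\cdot\frac{\ell_i+\ell_j}2$. The first claim follows because $\sum_{i<j}w_{ij}\frac{\ell_i+\ell_j}2\le v_1^*$. It gives $s_k\le\frac23v_{k-1}^*+\frac5{3k}v_1^*$, and thus the second claim. □

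### 2.2 A relation that is independent of the number of departments

The next proof groups the departments by shifted grids on several length scales, a technique known from geometric approximation schemes [6]. Inside some of the groups it gives neighboring departments a common center, as is done for one pair in [5, Definition 8].

**Theorem 3.** *Let $1\le m<M$, $\alpha=\frac{M-m}{M-1}$ and $\varepsilon>0$. There is a number $\beta=\beta(M,\varepsilon)$ such that every instance satisfies*

$$
v_m^*\le(\alpha+\varepsilon)v_1^*+\beta v_M^* .
$$

*Proof.* Let $p$ be the centers of an optimal single-row layout and $q$ those of an optimal $M$-row layout. Put $K=2^{M+2}M$, and let $\Lambda\ge2$ be an integer. We construct a random $m$-row layout.

*1) Groups.* Choose $U\in[0,1)$ uniformly and put $\sigma_j=\Lambda^{j+U}$ for $j\in\mathbb Z$. Department $i$ has *class* $c(i)=j$ if $\sigma_j\le\ell_i<\sigma_{j+1}$. Then

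$$
\mathbb E\,\sigma_{c(i)}=\ell_i\int_0^1\Lambda^{-u}\,du\le\ell_i/\ln\Lambda. \tag{3}
$$

Let $j^*$ be the largest class that occurs. For each $j\le j^*$ divide the axis into half-open *cells of level $j$* of length $\sigma_j/2$. These grids have a common origin, chosen uniformly in $[0,\sigma_{j^*}/2)$, so they are nested.

For a cell $Q$ of level $j$, let $D(Q)$ consist of the departments of class at most $j$ with $q_i\in Q$. Let $B(Q)$ consist of those of class exactly $j$. Call $Q$ a *node* if $B(Q)\neq\emptyset$. The nodes form a forest under inclusion.

For a node $Q$, let $b$ be the number of departments in $B(Q)$. Let $t$ be the total number of departments in the sets $B(\cdot)$ of its proper ancestors. In the layout $q$, all these $t+b$ departments cover the whole of $Q$, so $t+b\le M$. Call $Q$ *full* if $t+b=M$. A full node contains no further center, so it satisfies $D(Q)=B(Q)$.

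*2) The layout.* Choose a set $L\subseteq[M-1]$ of size $m-1$ uniformly and independently of the grids. Label the $m$ rows by $\{0\}\cup L$. Each element of $[M-1]$ is missing from $L$ with probability $\alpha$.

Working upwards in the forest, we lay out $D(Q)$ in a strip, using only row $0$ and rows with labels greater than $t$. Let $A_1,\dots,A_b$ be the members of $B(Q)$ in the order of $p$.

- Suppose $Q$ is not full. Let $V$ consist of the strips of its children, side by side in the order of their cells. The departments $A_1,\dots,A_b$ divide the order $p$ into $b+1$ ranges. Let $V_0,\dots,V_b$ be copies of $V$, of unchanged width, that retain only the departments of the respective range. Arrange $V_0,A_1,V_1,\dots,A_b,V_b$ from left to right. If $t+h\notin L$, then $A_h$ gets a slot of its own length in row $0$. Otherwise it gets a slot of width zero and is centered there in row $t+h$.
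- Suppose $Q$ is full. For $h<b$, give $A_h$ and $A_{h+1}$ the same center if $t+h\in L$. Otherwise put the center of $A_{h+1}$ at distance $(\ell_{A_h}+\ell_{A_{h+1}})/2$ to the right of that of $A_h$. In each maximal run with a common center, put a shortest member in row $0$. Put the other members in the rows $t+h$ given by the consecutive pairs of the run.

Both arrangements are feasible. Add a margin of $\ell(B(Q))/2$ on each side, so that every department lies within the strip. Finally, place the strips of the roots side by side in the order of their cells.

The widths satisfy $\omega(Q)\le(b+1)\omega(V)+2\ell(B(Q))$, with $\omega(V)=0$ if there are no children. Since $b+1\le2^b$, induction gives $\omega(Q)\le2^{M-t+1}\ell(D(Q))$. Because $q$ has $M$ rows, a node of level $j$ satisfies $\ell(D(Q)\setminus B(Q))\le\frac32M\sigma_j$ and $\ell(D(Q))\le M(\Lambda+\frac12)\sigma_j$. Hence

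$$
\omega(V)\le K\sigma_j,\qquad \omega(Q)\le2K\Lambda|Q|. \tag{4}
$$

*3) Distances.* Fix departments $i\ne i'$ and put $d_p=|p_i-p_{i'}|$ and $d_q=|q_i-q_{i'}|$. Let $Z$ consist of $i$, $i'$ and the departments between them in $p$. A longest member $A$ of $Z$ has $\ell_A\le2d_p$.

Descend the forest as long as both departments belong to one set $D(Q)$ with $B(Q)\cap Z=\emptyset$. At each such step they lie in the same copy $V_h$. The descent does not depend on $L$, and it ends in one of two ways.

a) Both departments belong to $D(Q)$, and $B(Q)$ meets $Z$. Then the level of $Q$ is at most $c(A)$. By (4), the copies $V_h$ contribute at most $(M+1)K\sigma_{c(A)}$ to the new distance. The rest of the distance has expectation at most $\alpha d_p$ over $L$, whether or not $Q$ is full.

b) The departments belong to $D(Q)$ and $D(Q')$ for two different siblings or roots. By (4), the new distance is at most $2K\Lambda(|Q|+|Q'|+d_q)$. The cell $Q$ contains $q_i$ but not $q_{i'}$, and its level is the class of one of the at most $M$ departments that cover $q_i$. Given $U$, a grid with cells of length $x$ separates $q_i$ from $q_{i'}$ with probability at most $d_q/x$. So $|Q|$, counted as zero in case a), has expectation at most $Md_q$. The same holds for $|Q'|$.

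Using (3), the expected new distance is at most

$$
\Big(\alpha+\frac{2(M+1)K}{\ln\Lambda}\Big)d_p+2K\Lambda(2M+1)\,d_q .
$$

Choose $\Lambda$ large, multiply by $w_{ii'}$ and sum over all pairs. □

The coefficient $\alpha$ cannot be lowered. For $m=2$ this follows from [5, Theorem 12]. The following example uses the same idea of rapidly growing lengths.

**Example 4.** Take departments $0,\dots,M-1$ with $\ell_i=x^i$ and non-zero weights $w_{0i}=2/\ell_i$ for $i\ge1$. Then $v_M^*=0$, and the natural order gives $v_1^*\le M-1+o(1)$ as $x\to\infty$. In an $m$-row layout, at most $m-1$ other departments cover the center of department $0$. Each remaining department contributes at least $1$. Hence $v_m^*\ge M-m$.

## 3 Layouts with walls

Our constructions are easier to describe if some points block all rows. Section 3.1 shows that ordinary departments can simulate such points. Section 3.2 uses them to build sequences of departments that additional rows cannot compress cheaply.

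### 3.1 Relation between layouts with and without walls

**Definition 5.** A *walled instance* has departments and *walls*, with weights between any of them. A wall has a position, but no length and no row. A layout is feasible if departments in the same row do not overlap and no department covers a wall. Different walls may have the same position. We write $g_r$ for the optimal value with $r$ rows.

**Lemma 6.** *Let $\mathcal G$ be a walled instance with a connected transport graph and $t\ge1$ walls, and let $M\in\mathbb N$. There is a sequence of ordinary instances with $v_r^*\to g_r$ for all $r\in[M]$. If the transport graph of $\mathcal G$ is a tree, so are theirs.*

*Proof.* Fix $\eta>0$, and let $\mathcal I_0$ be a single department. Suppose $\mathcal I_N$ is connected and has optimal values $u_r$, and put $u_0=\infty$. To obtain $\mathcal I_{N+1}$, replace each wall of $\mathcal G$ by a copy of $\mathcal I_N$. In the copy, multiply the lengths by $\sigma>0$ and divide the weights by $\sigma t$, so that its optimal values are $u_r/t$. One department of the copy, its *root*, takes over the edges of the wall. We claim that for small $\sigma$ and all $r\in[M]$,

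$$
\min\Big\{g_r+u_r-\eta,\ \tfrac{t-1}{t}u_r+\tfrac1t u_{r-1}\Big\}\le v_r^*(\mathcal I_{N+1})\le g_r+u_r+\eta. \tag{5}
$$

For the upper bound, take an optimal layout of $\mathcal G$. At each wall, open a gap of width $O(\sigma)$ and fill it with an optimal layout of the copy.

For the lower bound, take an optimal layout of $\mathcal I_{N+1}$. Its cost is bounded independently of $\sigma$, while the edges within a copy have weights of order $1/\sigma$. So every copy lies within some distance $\rho=O(\sigma)$ of the center of its root.

Suppose a department of $\mathcal G$ covers the center of some root at distance at least $\rho$ from both of its ends. Then that copy can use only $r-1$ rows, which gives the second term of the minimum. Otherwise, shorten every department of $\mathcal G$ by $2\rho$ and put the walls at the centers of the roots. No wall is now covered. Stretching by $\max_i\ell_i/(\ell_i-2\rho)=1+O(\sigma)$ gives a feasible layout of $\mathcal G$, and hence the first term.

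Since $g_1\ge g_{r-1}\ge g_r$ for $r\ge2$, induction on $N$ using (5) yields

$$
N(g_r-\eta)-(r-1)tg_1\le v_r^*(\mathcal I_N)\le N(g_r+\eta).
$$

Divide all weights by $N$, and let $N\to\infty$ and $\eta\to0$. The replacement step preserves trees. □

**Example 7.** Join a department $j$ of small length $\delta$ by unit weights to a wall and to two departments $A,B$ of length $2$. Then $g_1\le2+O(\delta)$. Giving $A,B,j$ a common center shows $g_3\le1$. With two rows, one of $A,B$, say $A$, does not cover the center of $j$. Its edge costs at least $1$, and so does the path from $B$ to the wall. Hence $g_2\ge2$. By Lemma 6, there are ordinary instances in which the second row saves almost nothing and the third saves almost half of $v_1^*$.

### 3.2 Chains that resist compression

**Definition 8.** A *chain* $P$ is a path that alternates between walls and departments and has a wall at each end. Its *mass* $\ell(P)$ is the total length of its departments. Chains are concatenated by identifying end walls. The chain $P^{[b]}$ is obtained by replacing each department by $b$ consecutive departments of the same length, with walls between them.

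In a feasible layout, $\Delta(P)$ denotes the unweighted sum of the edge lengths of $P$. The set covered by its departments is $O(P)$. Its *hull* $H(P)$ is the smallest closed interval containing $O(P)$ and the walls of $P$.

Each edge consists of half a department and a segment from that department to a wall. These segments cover $H(P)\setminus O(P)$, apart from finitely many points. Therefore

$$
\Delta(P)\ge\ell(P)+|H(P)\setminus O(P)|\ge|H(P)|. \tag{6}
$$

A chain laid out *straight*, that is, in order and without spaces, has $\Delta(P)=\ell(P)$. With $b$ rows, the chain $P^{[b]}$ fits into width $\ell(P)$ with $\Delta(P^{[b]})=\ell(P^{[b]})$. To see this, put each group of $b$ departments in one column, with the walls inside the group at the left end of the column.

**Lemma 9.** *Consider a feasible layout with $\Delta(P)\le\Gamma$. Let $X$ be the set covered by some departments of $P$, each of length at most $\delta\le1$. Let $Y$ be the set covered by any $t$ departments of the instance. Then $|X\cap Y|\le(\Gamma+3t)\sqrt\delta$.*

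*Proof.* Call one of the short departments *deep* if its center lies in one of the $t$ intervals at distance at least $\sqrt\delta$ from both ends. The interval contains no wall, so the chain edges of a deep department have length at least $\sqrt\delta$. Hence there are at most $\Gamma/\sqrt\delta$ deep departments, of total length at most $\Gamma\sqrt\delta$. The other short departments meet each of the $t$ intervals only within distance $\frac32\sqrt\delta$ of its ends. □

A chain of equal departments can be folded into several rows at no cost. The next lemma prevents this by spreading the mass over many scales. The telescoping sum in its proof is an instance of coarse differentiation [7]: a curve of bounded length can fold substantially on only a few scales.

**Lemma 10.** *Let $M,b\in\mathbb N$ and $\lambda,\Gamma,\varepsilon,\delta>0$. There is a chain $P$ of mass $\lambda$, with all lengths at most $\delta$, that has the following property. Every feasible layout of $P^{[b]}$ with $r\le M$ rows and $\Delta(P^{[b]})\le\Gamma$ satisfies*

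$$
|O(P^{[b]})|\ge\lceil b/r\rceil\lambda-\varepsilon .
$$

*Proof.* Choose $0<\theta\le\frac12$ and then $K\ge1$ such that

$$
b\big(32M\theta\Gamma+(1-\theta)^K\lambda\big)\le\varepsilon/2 .
$$

We build $P$ recursively from *pieces*, starting with one piece of depth $0$ and mass $\lambda$. A piece of depth $K$ is a chain with one department. A piece of smaller depth and mass $\lambda'$ is a concatenation

$$
C_1T_1C_1'\;C_2T_2C_2'\cdots C_BT_BC_B' .
$$

Here each *tooth* $T_h$ is a chain with one department of length $\theta\lambda'/B$. The $C_h$ and $C_h'$ are pieces of the next depth, each of mass $(1-\theta)\lambda'/(2B)$. All teeth together have mass $\lambda-(1-\theta)^K\lambda$.

We expand the pieces one at a time and choose a new number $B$ for each. For the first piece we take $B\ge\lambda/\delta$. For the $i$-th piece we take $B$ so large that, in $P^{[b]}$, Lemma 9 bounds the overlap of its teeth with all earlier teeth by $\varepsilon2^{-i-1}$. The process is finite because the depth is bounded.

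Now fix a layout as in the statement. Hulls and covered sets refer to $P^{[b]}$, while masses refer to $P$. For an expanded piece $C$ define the intervals $G_h=H(C_h)\cup H(T_h)$ and $G_h'=H(T_h)\cup H(C_h')$, and put

$$
D(C)=\sum_{h=1}^B\big(|G_h|+|G_h'|\big)-|H(C)| .
$$

Bound $|G_h|+|G_h'|$ by $|H(C_h)|+|H(C_h')|+2|H(T_h)|$ and sum over all expanded pieces. The hulls of the intermediate pieces cancel. The teeth and the pieces of depth $K$ are edge-disjoint, so (6) gives

$$
\sum_C D(C)\le2\Gamma. \tag{7}
$$

Fix an expanded piece $C$ of mass $\lambda'$. There are at most $M$ rows, so every $G_h$ and $G_h'$ has length at least $\mu=(1-\theta)\lambda'/(2BM)$. Choose a maximal matching among the pairs of teeth of $C$ whose covered sets intersect. The four intervals belonging to a matched pair have a common point. Two of them extend at least $\mu/2$ to the same side of this point, so they overlap in length at least $\mu/2$.

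Different matched pairs use different intervals, and all intervals lie in $H(C)$. So there are at most $2D(C)/\mu$ matched pairs, and their teeth have mass at most

$$
\frac{4D(C)}{\mu}\cdot\frac{\theta\lambda'}B\le16M\theta D(C).
$$

By (7), all matched teeth together have mass at most $32M\theta\Gamma$.

The unmatched teeth of one piece cover disjoint sets. Each covers at least $\lceil b/r\rceil$ times its mass, since that many of its $b$ departments share a row. Overlaps between teeth of different pieces lose at most $\varepsilon/2$ in total. The choice of $\theta$ and $K$ now gives the claim. □

## 4 Instances with large savings in late rows

Section 4.1 shows that any given row can save a constant fraction of the single-row cost. Section 4.2 shows that the savings of different rows can be prescribed independently.

### 4.1 One row can save a constant fraction

The instance contains blocks whose width doubles when the $k$-th row is removed. It also contains nested loops, which can be folded so that about $k$ edges pass over every block. A loop can be unfolded to take its edges off the blocks, but this lengthens the layout. We choose the weights so that unfolding costs at least as much as it gains.

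**Theorem 11.** *For every $k\ge2$ there is an MRFLP instance whose transport graph is a tree and which satisfies*

$$
v_{k-1}^*-v_k^*\ge\tfrac1{10}v_1^*>0 .
$$

*Proof.* By Lemma 6 it suffices to construct a walled tree instance with $g_{k-1}-g_k>g_1/10$. Put $d=\lfloor k/2\rfloor-1$ and $\Gamma=10(d+1)$, and let $0<\varepsilon\le\frac1{2(d+1)}$.

*1) The instance.* We define a tree of intervals whose root $[0,1]$ has level $0$. Each interval $J$ of level at most $d$ is divided into $\lceil64\Gamma/(\varepsilon^2|J|)\rceil$ equal children. The intervals of level $d+1$ are called *atoms*. They all have the same length.

For each atom $a$ we take two *basic chains* from Lemma 10, with $M=k$ and error $\varepsilon|a|/2$:

- a chain $P_a$, obtained with $b=1$ and $\lambda=|a|$;
- a *block* $S_a=P^{[k]}$, where $P$ is obtained with $b=k$ and $\lambda=|a|/2$.

The instance will contain $2d+2$ copies of $P_a$ and one copy of $S_a$. We choose the basic chains one after another. Each time we take $\delta$ so small that Lemma 9 gives a tiny bound for the overlap of the new copies with all copies of earlier basic chains. We require these bounds to sum to at most $\varepsilon|a|/2$ over the whole instance.

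For an interval $J$ of the tree, let $P(J)$ be the concatenation of new copies of $P_a$, $a\subseteq J$, from left to right. Let $\overline P(J)$ be another such chain, traversed backwards. For an atom $a$, and for an interval $J$ of level $1,\dots,d$ with children $J^1,\dots,J^N$ from left to right, define

$$
W(a)=S_aP_a,\qquad W(J)=P(J)\,\overline P(J)\,W(J^1)\cdots W(J^N).
$$

We call $P(J)$ and $\overline P(J)$ the two *passes* of $J$. The root has a single pass $P([0,1])$, called the *base*.

The instance consists of the base, with edge weights $2$, and the chains $W(J)$ for all $J$ of level $1$, with edge weights $1$. The first wall of each of these chains is identified with the wall of the base that corresponds to the left end of $J$. The transport graph is a tree. Its weighted mass is

$$
C=2+(2d+1)+k/2 .
$$

*2) One row.* Lay out the base straight, and insert each $W(J)$ of level $1$, also straight, at its first wall. Since $k/2\le d+\frac32$, we get

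$$
g_1\le2+3\big(2d+1+\tfrac k2\big)\le9.5\,(d+1). \tag{8}
$$

*3) $k$ rows.* Give the atoms consecutive segments of length $\frac32|a|$. The left third of the segment of $a$ holds $S_a$ in columns. The remainder holds the $2d+2\le k$ copies of $P_a$, aligned in separate rows. The wall between $S_a$ and $P_a$ in $W(a)$ lies at the end of the left third. All other end walls of basic chains lie at the corresponding ends of the segment.

Then $\Delta(W(a))=\ell(W(a))$, and each pass through $a$ travels an additional distance $|a|/2$. These passes have total weight $2d+2$, so

$$
g_k\le C+d+1. \tag{9}
$$

*4) $k-1$ rows.* Take an optimal layout. By (8) its cost is at most $\Gamma$. All edge weights are at least $1$, so the total edge length is at most $\Gamma$ as well. The passes and the chains $W(a)$ partition the edges. Writing $w_\pi$ for the edge weight of a pass $\pi$, we obtain from (6)

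$$
g_{k-1}\ge C+\sum_{\text{passes }\pi}w_\pi\,|H(\pi)\setminus O(\pi)|. \tag{10}
$$

The *private set* of a copy of a basic chain consists of the points that it covers and that no copy of a different basic chain covers. We have $\lceil k/(k-1)\rceil=2$. So, by the choice of the basic chains, $S_a$ and every copy of $P_a$ have a private set of measure at least $(1-\varepsilon)|a|$.

Call a child $J'$ of $J$ *regular* if $H(W(J'))$ contains no endpoint of the hull of a pass of $J$. In that case the hull of each pass of $J$ either contains $H(W(J'))$ or is disjoint from it.

We first show that most children are regular. Put $\eta=\varepsilon|J|/32$. By (6), at most $\Gamma/\eta$ children have $|H(W(J'))|>\eta$. By the choice of the number of children, their lengths $|J'|$ sum to at most $\varepsilon|J|/2$. For each remaining irregular child, $W(J')$ lies within distance $\eta$ of one of at most four endpoints. Its private sets have measure at least $|J'|/2$ and are disjoint from those of the other children. So the lengths of these children sum to at most $16\eta=\varepsilon|J|/2$.

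Call an atom $a$ *good* if all intervals in its sequence $J_1\supset\dots\supset J_{d+1}=a$ are regular, where $J_j$ has level $j$. The good atoms have total length at least $1-(d+1)\varepsilon$.

Fix a good atom $a$. Call $j\in[d]$ *folded* if $H(W(J_{j+1}))$ lies in the hulls of both passes of $J_j$, and *open* otherwise. Let $o$ be the number of open indices. We collect two contributions to the sum in (10).

a) Let $j$ be folded. Then the private set of $S_a$ lies in $H(\pi)\setminus O(\pi)$ for both passes $\pi$ of $J_j$. The folded indices therefore contribute at least $2(d-o)(1-\varepsilon)|a|$.

b) For each open $j$, choose a pass of $J_j$ whose hull is disjoint from $H(W(J_{j+1}))$, and take its copy of $P_a$. Take also the copy in $W(a)$. These $o+1$ copies cover pairwise disjoint sets, because all copies chosen below level $j$ belong to $W(J_{j+1})$.

These copies and $S_a$ belong to $W(J_1)$. The interval $J_1$ is regular and $W(J_1)$ shares a wall with the base, so they all lie in the hull of the base. Their private sets have total measure at least $(o+2)(1-\varepsilon)|a|$. The base can cover points of these sets only with its own copy of $P_a$, which has mass $|a|$. The base therefore contributes at least $2\big((o+2)(1-\varepsilon)-1\big)|a|$.

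The sum of the two contributions does not depend on $o$. Private sets that belong to different atoms are disjoint, so we may add over all good atoms. This gives

$$
g_{k-1}\ge C+\big(1-(d+1)\varepsilon\big)\big((2d+4)(1-\varepsilon)-2\big).
$$

As $\varepsilon\to0$, the right-hand side tends to $C+2(d+1)$. For small $\varepsilon$, inequalities (8) and (9) yield

$$
g_{k-1}-g_k>0.95\,(d+1)\ge g_1/10 . \qquad\square
$$

### 4.2 Prescribed savings

Theorem 11 does not control the savings of the other rows. We now concentrate the saving in a single row, at the price of a smaller fraction of $v_1^*$.

**Lemma 12.** *Let $2\le k\le M$. There is a sequence of MRFLP instances along which $s_k\to1$, $s_r\to0$ for all other $r\in\{2,\dots,M\}$, and $v_1^*$ converges to a number less than $\sqrt{8k}+5$.*

*Proof.* Put $R=\sqrt{2k}+\frac34$. Take a chain $Q$ of $k$ departments of length one, with edge weights $1$ and first wall $z$. For small $\varepsilon>0$ take a chain $P$ of mass $2R$ from Lemma 10, with

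$$
b=1,\qquad \Gamma=(k+R^2+R)/\varepsilon,\qquad (\Gamma+3k)\sqrt\delta\le\varepsilon .
$$

Give the edges of $P$ weight $\varepsilon$, and join each department $i$ of $P$ to $z$ with weight $\ell_i/2$. Put $\tau=1$ if $r<k$ and $\tau=\frac12$ if $r\ge k$. We claim that for $r\in[M]$ and $\varepsilon\to0$,

$$
g_r\to k+\tfrac12R^2+\tau R-\tfrac12\tau^2. \tag{11}
$$

We may assume that $z$ lies at the origin. No department covers it, so the edges from $P$ to $z$ cost $\frac12\sum_i\int_{I_i}|x|\,dx$.

For the upper bound, lay out $P$ straight with one of its walls at the origin and mass $R-\tau+o(1)$ to the right of it. If $r<k$, append the departments of $Q$ at the right end. If $r\ge k$, insert them as one column directly to the right of $z$. In both cases the cost is

$$
k+\tfrac14\big((R-\tau)^2+(R+\tau)^2\big)+\tau(R-\tau)+o(1),
$$

which agrees with (11).

For the lower bound, take an optimal layout. It satisfies $\Delta(P)\le\Gamma$ when $\varepsilon$ is small. By Lemmas 9 and 10, the set $F=O(P)\setminus O(Q)$ has measure between $2R-2\varepsilon$ and $2R$.

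On either half-axis, let $f$, $u$ and $e$ be the measures of $F$, $O(Q)$ and $H(Q)\setminus O(Q)$. A part of $F$ of measure at least $f-e$ lies beyond $H(Q)$. Hence on this half-axis

$$
\int_F|x|\,dx\ge\tfrac12f^2+u\max\{f-e,0\}.
$$

We also have $e+\frac u2\max\{f-e,0\}\ge\min\{1,\frac u2\}f$. Applying (6) to $Q$ and summing over the two half-axes gives

$$
g_r\ge k+\sum_{\pm}\Big(\tfrac14f_\pm^2+\min\{1,\tfrac{u_\pm}2\}f_\pm\Big).
$$

Now $u_++u_-\ge1$. If $r<k$, two departments of $Q$ share a row, so $u_++u_-\ge2$. Thus the two minima sum to at least $\tau$. Write the smaller and the larger of $f_\pm$ as $R-y+o(1)$ and $R+y+o(1)$. Then

$$
g_r\ge k+\tfrac12R^2+\tfrac12y^2+\tau(R-y)-o(1).
$$

This expression is smallest for $y=\tau$, which proves (11).

In the limit, row $k$ saves $R/2-3/8=\sqrt{2k}/2$, and no other row up to $M$ saves anything. The limit of $g_1$ is $2k+\frac74\sqrt{2k}+\frac{17}{32}$, which is less than $\sqrt{8k}+5$ times that saving. Scale the weights and apply Lemma 6. □

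**Theorem 13.** *Let $M\ge2$ and $a_2,\dots,a_M>0$. There is an MRFLP instance with*

$$
s_k=a_k\quad(k=2,\dots,M)\qquad\text{and}\qquad v_1^*\le\sum_{k=2}^M\big(\sqrt{8k}+5\big)a_k .
$$

*Proof.* For each $k$ take an instance from the sequence in Lemma 12. Let $A$ be the matrix whose columns are the vectors $(s_2,\dots,s_M)$ of these instances. Along the sequences, $A$ tends to the identity. So $x=A^{-1}a$ eventually exists, tends to $a$, and has positive entries.

Multiply the weights of the $k$-th instance by $x_k$ and form the disjoint union. Optimal values add under disjoint unions: every layout induces layouts of the parts, and optimal layouts of the parts can be placed side by side. The savings of the union are therefore $Ax=a$. The bound on $v_1^*$ holds far enough along the sequences, because the inequality in Lemma 12 is strict. □

In particular, for $1\le m<M$ no inequality $v_m^*\le\gamma v_1^*+(1-\gamma)v_M^*$ with $\gamma<1$ holds for all instances. It fails as soon as $s_M$ is large enough compared with the other savings. So whenever the first coefficient in Theorem 3 is less than one, the two coefficients must sum to more than one.

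## 5 Conclusion and future work

The diminishing returns implied by (1) depend on the lengths being equal. With arbitrary lengths, any given row can save a tenth of the single-row cost, and finitely many positive savings can be prescribed freely. Forms of (1) and (2) that are independent of $n$ remain valid once a multiple of the optimal value for more rows is added to the right-hand side.

We have determined the worst case of $s_k/v_1^*$ only up to a constant factor. For large $k$ it lies between $\frac1{10}$ and $\frac23+o(1)$, and its exact value is open. Our constant $\beta(M,\varepsilon)$ in Theorem 3 is very large, and we do not know whether $\varepsilon=0$ is possible. The instances of Section 4 are far larger than those met in factory planning. It would therefore be useful to know the worst case of $s_k/v_1^*$ when the number of departments is polynomial in $k$.
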